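# Efficient, Self-Financing Federated Learning with Private Types under Heavy-Tailed Population Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selling a federated learning (FL) model to clients who did not train it can pay for welfare-optimal training, provided the platform knows all costs and valuations. When these are private and the number of clients is known, this is impossible in general. We show that uncertainty about the number of clients can remove the obstacle, and we determine exactly when it does.

In our setting, model utility is any bounded, anonymous function of verifiable contributions. Clients have i.i.d. private types, each consisting of a cost function and a valuation in $[\kappa,1]$, with $\kappa>0$. They do not observe the number of clients, and all assign probability $q_m$ to its being $m$. We prove that exact efficiency, Bayesian truthfulness, ex-post individual rationality and exact ex-post budget balance are jointly attainable in every such instance if and only if
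$$(m-1)\,q_m\le\kappa\sum_{n>m}q_n\qquad\text{for all }m.$$
One explicit mechanism attains all four without knowing the type distribution. We also find the exact worst-case subsidy when the condition fails, and show that no nontrivial size distribution suffices without the purchase option. For Yule–Simon sizes with tail exponent $\zeta$, the condition is $\zeta\le1+\kappa$. Variants cover private valuation functions, growing populations and, for known valuations, bounded populations.

## I. Introduction

Federated learning lets clients train one model on data that they keep to themselves. A client's contribution changes the model that everyone else receives, so participation has **network effects** [1], [2]. Li, Luo, Huang and Luo [1] showed that these effects can change sign as a coalition grows. Application requirements add a further complication, since a model may be unusable until its error falls below a threshold.

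To finance training in this environment, Li *et al.* proposed the Model Trading and Sharing (MoTS) framework, in which a client may join the training, buy the model, or abstain. Their SWAN mechanism uses the buyers' payments to support the welfare optimum with a balanced budget. However, its rewards and prices are computed from the clients' costs and utilities, which the platform must therefore know.

Eliciting this information is expensive. Suppose that an application needs $m$ participants and exactly $m$ clients are present. Each can claim a cost close to the whole value of the model, and an efficient platform must still hire it. Preventing such claims can cost $m$ times what the model is worth. This is the holdout problem behind the classical impossibility theorems [3], [4], and it motivates the following question.

> **Key Question.** When can model sales finance the exact welfare optimum under arbitrary network effects, if costs and valuations are private?

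Our answer uses a feature of FL that is usually regarded as a difficulty: a client need not know how many other clients there are. Under MoTS, optimal welfare per unit of valuation never falls when a client is added, however irregular the network effects are. A larger population can therefore afford to reward a client for what it would have contributed to a smaller one. If larger populations are likely enough, these rewards exactly offset the gain from holding out.

The results, all under the assumptions of Section III, are as follows.

- *Exact Characterization.* Efficiency, Bayesian truthfulness, individual rationality and budget balance are compatible in every instance exactly when the size distribution satisfies one tail condition (Theorem 1).
- *Explicit Mechanism.* Under that condition, the Random-Order Sharing of network Effects (ROSE) mechanism has all four properties. It never leaves a truthful client with a loss, balances the budget in every realization, and does not use the type distribution.
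- *Minimum Incentive Cost.* For every size distribution, we give the exact worst-case subsidy needed for efficiency (Theorem 2). The purchase option is indispensable for making this subsidy vanish (Proposition 1).
- *Wider Scope.* For Yule–Simon sizes, the same threshold holds when entire valuation functions are private (Theorem 3). If the size is public, fast enough growth gives solvency in expected present value (Corollary 1). For known valuations and a bounded population, efficiency is attainable up to a cutoff size (Theorem 4).

Section II reviews related work and Section III states the problem. Section IV presents the mechanism and the characterization. Section V treats power-law, growing and bounded populations, and Section VI concludes. The appendices contain the proofs.

## II. Related Works

**Mechanism Design for FL and Data Markets.** Hu *et al.* [2] studied participation dynamics under network effects, and Li *et al.* [1] added non-monotonicity and model sales. Alkarmi *et al.* [5] obtained efficiency and budget balance in Nash equilibrium for concave, increasing payoffs. With private costs and a known submodular value, the Vickrey–Clarke–Groves mechanism runs no deficit [6]. Fan *et al.* [7] showed that Data Shapley payments are manipulable. They balanced the budget for known subadditive buyer values, left the superadditive case open, and proved a dominant-strategy impossibility when both sides have private information. We allow arbitrary complementarities and private information on both sides. The additional ingredient is an unobserved population size.

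**Efficiency with a Balanced Budget.** For a known population, the impossibility theorems [3], [4] have led to second-best analysis, including for excludable public goods [8]. Bergemann *et al.* [9] recently guaranteed half of the first-best gains in multidimensional two-sided markets. Their theorem requires additive values and downward-closed constraints, and so does not cover a minimum coalition size. Known routes to full efficiency use shared ownership [10], correlated types [11] or repeated interaction [12]. Our basic model has none of these.

**Ideas Used Here.** Our truthfulness argument is that of Groves [13], applied in expectation as in [14]. For a fixed instance, the feasibility of efficient trade is known to depend on the expected surplus of a Groves mechanism [15], [16]. Theorem 2 follows this approach and evaluates the worst case over instances. Expected balance can be converted into exact balance [17], but that conversion uses the type distribution and preserves individual rationality only in expectation.

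The model of population uncertainty comes from [18], [19]. Random-order sharing is due to Shapley [20], partial retention of marginal contributions appears in Malawski's procedural values [21], and monotonicity in the population was studied by Sprumont [22]. Lemma 3 uses an affine maximizer [23] and compares populations of different sizes, in the spirit of [24]. To our knowledge, it is new that size uncertainty restores efficient budget-balanced trade, as is the exact condition for it.

## III. System Model and Problem Formulation

### A. Federated Learning with Private Types

*1) Contributions and Model Utility.* Each client $i$ makes a verifiable contribution $x_i$ from a finite set $\mathcal X$, where $0\in\mathcal X$ means not training. A training plan $x$ yields a model of utility $U(x)\in[0,1]$. The function $U$ is public, depends only on the multiset of nonzero contributions, and is zero when nobody trains. We call $(\mathcal X,U)$ a *technology* and assume nothing else about it.

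For example, let $x_i$ be a data size. The generalization error in [1] is
$$\varepsilon(x)=\frac{d\gamma^2}{K^2}\sum_{i:x_i\ne0}\frac1{x_i}+\frac{K-1}{K}\sigma^2,\tag{1}$$
where $K$ is the number of participants, $d$ is the feature dimension, and $\gamma^2,\sigma^2$ are the data and client variances. One may take $U$ to be any $[0,1]$-valued function of $\varepsilon$ that vanishes when $\varepsilon$ exceeds the application requirement $\varepsilon_{\rm req}$. Unlike [1], we require bounded utility and always allow the platform to train no model.

*2) Client Heterogeneity.* Client $i$ has a private type $\theta_i=(v_i,c_i)$. It values the model at $v_iU(x)$, where $v_i\in[\kappa,1]$ and $\kappa\in(0,1]$ is public. The case $\kappa=1$ is the common known utility of [1]. Its cost function is $c_i:\mathcal X\to[0,\infty]$, with $c_i(0)=0$. An infinite cost marks a contribution that the client cannot make, so data holdings may also be private.

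*3) Population Uncertainty.* The client set $\mathcal N$ has random size $N\ge1$, with public law $\pi$ and finite mean. Types are i.i.d. with law $F$ and independent of $N$. An *instance* is a technology together with $F$.

When reporting, a client observes only its own type. Since it is more likely to belong to a large population than to a small one, its belief is size-biased [18], [19]:
$$q_m=\frac{m\pi_m}{\mathbb E[N]},\qquad Q_m=\sum_{n\ge m}q_n.$$
*Interim* expectations are taken under this belief. Given size $n$, the client's index is uniform and the other $n-1$ types are i.i.d. We write $T_m$ for the first $m$ clients of an i.i.d. sequence with law $F$, and $T+\theta$ for a set $T$ enlarged by a client of type $\theta$.

### B. The MoTS Framework with Reports

Clients submit binding reports $\hat\theta_i=(\hat v_i,\hat c_i)$ simultaneously. The platform chooses a plan $x$, the clients who receive the model, prices $p_i$ and rewards $r_i$. Participants receive the model. A client who receives it with $x_i=0$ is a buyer, and buyers may also be rewarded. Clients are risk neutral, with payoff
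$$v_iU(x)\,\mathbf 1\{i\text{ receives the model}\}-c_i(x_i)-p_i+r_i .$$
Abstaining gives zero. A report that leads to an impossible assignment with positive probability has interim payoff $-\infty$.

For a set $T$ of clients, put $V(T)=\sum_{i\in T}v_i$ and $c(x)=\sum_ic_i(x_i)$. Since access is costless, the optimal social welfare of $T$ is
$$W(T)=\max_{x\in\mathcal X^T}\big[V(T)U(x)-c(x)\big].$$

### C. Self-Financing Social Welfare Maximization

> **Problem 1.** Given $\pi$, $\kappa$ and a technology, find a mechanism that does not depend on $F$ and satisfies:
>
> **(E)** *Efficiency:* it always maximizes reported welfare.
>
> **(T)** *Bayesian truthfulness:* for every $F$, a truthful report maximizes a client's interim payoff when the others are truthful.
>
> **(P)** *Ex-post individual rationality:* a truthful client's payoff is never negative.
>
> **(B)** *Exact budget balance:* $\sum_ip_i=\sum_ir_i$ in every realization.

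Our lower bounds apply to a larger class. Let $u(\theta)$ be the truthful interim payoff. A mechanism is *admissible* for an instance if it has integrable transfers, is Bayesian truthful for that $F$, and has $u\ge0$. It may be randomized and may depend on $F$.

Define the optimal welfare and the platform's deficit, both per client, by
$$\mathrm{OPT}=\frac{\mathbb E[W(\mathcal N)]}{\mathbb E[N]}=\sum_nq_n\frac{\mathbb E[W(T_n)]}n,\qquad 
\mathrm{DEF}=\frac{\mathbb E\sum_i(r_i-p_i)}{\mathbb E[N]}.$$
The clients' payoffs add up to the welfare plus the deficit. Hence
$$\mathrm{DEF}\ \ge\ \int u\,dF-\mathrm{OPT},\tag{2}$$
with equality for efficient mechanisms.

## IV. Mechanism Design with Network Effects and Unknown Population

We first identify a quantity that is monotone under all network effects. We then build ROSE from it and show that its condition cannot be weakened.

### A. A Monotone Measure of Network Effects

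**Unit Welfare.** Define $\phi(\emptyset)=0$ and, for nonempty $T$,
$$\phi(T)=\frac{W(T)}{V(T)}=\max_{x\in\mathcal X^T}\Big[U(x)-\frac{c(x)}{V(T)}\Big].\tag{3}$$
The network effect of a client of type $\theta$ on $T$ is $\delta(\theta,T)=\phi(T+\theta)-\phi(T)$.

**Lemma 1.** *For every technology, set $T$ and type $\theta=(v,c)$, we have $0\le\phi(T)\le\phi(T+\theta)\le1$. Moreover,*
$$\begin{aligned}R(\theta,T)&:=W(T+\theta)-(V(T)+\kappa)\phi(T)\\&\;=(v-\kappa)\,\phi(T+\theta)+(V(T)+\kappa)\,\delta(\theta,T)\ \ge0.\end{aligned}\tag{4}$$

The proof is in Appendix A. A newcomer whose data would harm the model can buy it and share its cost, so the purchase option makes $\phi$ monotone.

**Shares.** Suppose that every client receives the model. The *share* of client $i$ is the payoff it would obtain if its report were true:
$$s_i=\hat v_iU(x)-\hat c_i(x_i)-p_i+r_i.$$
Transfers can produce any desired shares. Property (P) holds if all shares are nonnegative, and the deficit is $\sum_is_i$ minus the reported welfare.

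**Lemma 2.** *Consider an efficient mechanism that gives everyone the model. Suppose that the interim expected share from reporting $\hat\theta$ is*
$$A+\sum_mq_m\,\mathbb E\big[W(T_{m-1}+\hat\theta)-Z(T_{m-1})\big],\tag{5}$$
*where the finite constant $A$ and the function $Z$ do not depend on $\hat\theta$, and each bracket is nonnegative. Then the mechanism is Bayesian truthful.*

The proof is in Appendix A. The $m$th term of (5) concerns a population of size $m$, but it need not be paid when the size is $m$. ROSE pays much of it at larger sizes.

### B. The ROSE Mechanism

The mechanism is defined under the **tail condition**
$$(m-1)\,q_m\le\kappa\,Q_{m+1}\qquad\text{for all }m\ge1.\tag{6}$$

> **Mechanism (ROSE).** Given $n$ reports, compute the following from the reported types.
>
> 1. Choose a plan $x$ attaining $W(\mathcal N)$, and give everyone the model.
> 2. Charge client $i$ the price
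> $$p_i=\kappa\,\phi(\mathcal N)+\frac{v_i}{V(\mathcal N)}\,c(x).$$
> 3. Order the clients uniformly at random, and let $P_m$ be the first $m$ of them. Put
> $$\delta_m=\phi(P_m)-\phi(P_{m-1}),\qquad \alpha_m=\frac{q_mV(P_{m-1})}{\kappa\,Q_{m+1}}\quad(m<n).$$
> 4. Pay client $i$ the reward $r_i=c_i(x_i)+b_i$. The bonus of the client in position $m<n$ is $b_i=\kappa n\,\alpha_m\delta_m$. The bonus of the last client is
> $$b_i=\kappa n\Big[\delta_n+\sum_{m<n}(1-\alpha_m)\delta_m\Big].$$

Each price is a flat fee plus a proportional part of the training cost. The flat fees are returned as bonuses for network effects. Condition (6) guarantees $\alpha_m\le1$.

ROSE solves $n$ welfare problems and trains one model. In the setting of [1], each client has one of $I$ data sizes and either joins or does not. Each welfare problem is then solved by listing at most $(n+1)^I$ participant counts and taking the cheapest clients of each size.

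**Theorem 1.** *In the model of Section III, fix $\pi$ and $\kappa$. The following are equivalent.*

*(a) The tail condition (6) holds.*

*(b) Problem 1 has a solution for every technology.*

*(c) Every instance has an efficient admissible mechanism with $\mathrm{DEF}\le0$.*

*Under (a), ROSE solves Problem 1. If (a) fails, then (c) fails in an instance with error formula (1) and only two client types.*

The proof is in Appendices B and C. The equivalence of (b) and (c) shows that the strong requirements of Problem 1 cost nothing in the worst case. Knowing $F$, allowing occasional losses to clients, and balancing only on average would not enlarge the set of workable size laws.

**Example 1 (A Truthful Shapley Rule).** Let $\kappa=1$ and $q_m=1/(m(m-1))$ for $m\ge2$. Then $Q_{m+1}=1/m$, so $\alpha_m=1$ for $m\ge2$. Suppose that a single participant cannot meet the application requirement, so that $\delta_1=0$. Averaged over the order, ROSE's shares are then the Shapley value of the game $T\mapsto nW(T)/|T|$.

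To see the incentives, let $U=\mathbf 1\{K\ge2\}$ and let all other clients have zero cost. A client with cost $c\le2$ that reports $\hat c\in(0,2]$ trains only when $N=2$, which has probability $1/2$. Its expected bonus is $1-\hat c/2$ at every size. Its interim payoff is
$$\tfrac12(\hat c-c)+1-\tfrac{\hat c}2=1-\tfrac c2 .$$
The gain from overstating its cost is exactly canceled by the loss of bonus.

### C. Minimum Incentive Cost and the Purchase Option

When (6) fails, efficiency may require a subsidy. Define
$$\Lambda=\sup_{m:\,Q_m>0}\frac{(m-1)q_m-\kappa Q_{m+1}}{Q_m}.\tag{7}$$
By the *Groves mechanism* we mean the efficient mechanism with shares $s_i=R(\hat\theta_i,\mathcal N\setminus\{i\})$, computed from the reports. It uses neither $\pi$ nor $F$.

**Theorem 2.** *In the model of Section III, fix any $\pi$ and $\kappa$.*

*(i) The Groves mechanism is truthful in dominant strategies and satisfies (E) and (P). If $\Lambda<\infty$, it has $\mathrm{DEF}\le\Lambda\cdot\mathrm{OPT}$ in every instance.*

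*(ii) For every $\Lambda'<\Lambda$, there is an instance with $\mathrm{OPT}>0$ in which every efficient admissible mechanism has $\mathrm{DEF}>\Lambda'\cdot\mathrm{OPT}$.*

The proof is in Appendix C. Thus $\Lambda$ is the exact worst-case subsidy per unit of welfare, and a negative value is a guaranteed expected profit. For a population of known size $n$, we have $\Lambda=n-1$.

**Proposition 1.** *Suppose that only participants can receive the model, and define efficiency subject to this restriction. For every $\kappa$ and every size law with $\pi_1<1$, there is an instance in which every efficient admissible mechanism has $\mathrm{DEF}>0$.*

The proof is in Appendix D. Neither model sales nor size uncertainty suffices alone.

## V. Power-Law, Growing and Bounded Populations

### A. Power-Law Populations and Private Valuation Functions

The Yule–Simon law [25] with exponent $\zeta>1$ is
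$$\pi_m=\zeta\int_0^1z^{\zeta}(1-z)^{m-1}dz.$$
Its tail $\Pr(N\ge m)$ is of order $m^{-\zeta}$, and Zipf's law corresponds to $\zeta$ near $1$.

For this family, clients may even disagree about which model is best. In the *general-valuation model*, a type contains a private function $v_i(\cdot)$ of the multiset of nonzero contributions. This function replaces $v_iU(\cdot)$ and is subject only to
$$\kappa\,U(x)\le v_i(x)\le U(x).$$

**Theorem 3.** *Let $\pi$ be Yule–Simon with exponent $\zeta>1$. Then $\Lambda=\zeta-1-\kappa$. In both the model of Section III and the general-valuation model, Problem 1 has a solution for every technology if and only if $\zeta\le1+\kappa$.*

The proof is in Appendix E. For the common utility of [1], the threshold is $\zeta=2$. Valuations that differ by a factor of five are allowed when $\zeta\le1.2$.

### B. Growing Populations of Public Size

Growth can replace uncertainty if the platform can borrow. Let the population start with one client, and let a new client arrive at rate $gN_t$ when the current size is $N_t$. Types are as in Section III, persist over time, and are reported on arrival. Utilities, costs and transfers are flows, discounted at rate $\rho>g$. The size $N_t$ may be public.

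**Corollary 1.** *Apply the Groves mechanism to the current population at every instant. The outcome is always efficient and individually rational. Truthful reporting is optimal for every realization of the arrivals and of the other reports. The expected discounted deficit is at most $\rho/g-1-\kappa$ times the expected discounted optimal welfare.*

The proof is in Appendix E. With a common known utility, the platform is therefore solvent in expected present value whenever $g<\rho\le2g$.

### C. Bounded Populations

Condition (6) fails at the largest possible size, if there is one and it exceeds $1$. For $\kappa=1$, we can keep efficiency below a cutoff by earning a profit above it. This requires a truthful rule that is profitable under arbitrary network effects at a known size.

**The Prefix Rule.** Let $n\ge2$, $\ell=\lfloor n/2\rfloor$ and $\omega_k=\min\{n-k,\,n-\ell\}$. Order the clients uniformly at random. Using the reported costs, select a pair $(k^*,x^*)$ attaining
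$$G=\max\big\{\omega_kU(x)-c(x):\ 1\le k\le n-1,\ x_j=0\text{ for }j\notin P_k\big\}.$$
Let $G_i$ be the same maximum with the additional constraint $x_i=0$. Implement $x^*$, give everyone the model, and set $s_i=G-G_i$. Write $w=nU(x^*)-c(x^*)$ for the reported welfare.

**Lemma 3.** *Let $\kappa=1$. For every order, the prefix rule is truthful in dominant strategies, has nonnegative shares, and satisfies $w\ge n\,\phi(P_\ell)$. For every report profile, with expectations over the order,*
$$\mathbb E\Big[w-\sum_is_i\Big]\ge\frac n2\,\mathbb E[\phi(P_\ell)].$$

**Theorem 4.** *In the model of Section III, let $\kappa=1$ and let $\pi$ be any size law.*

*(i) Suppose that an integer $M\ge1$ satisfies*
$$mq_m\le H_m:=\sum_{n=m}^Mq_n+\tfrac12Q_{2M}\qquad\text{for all }m\le M.$$
*Then every technology has a mechanism, independent of $F$, that satisfies (T) and (P), never runs a deficit, and is efficient whenever $N\le M$. At any size $n>M$, its expected welfare per client is at least the optimal expected welfare per client of $\lfloor n/2\rfloor$ clients.*

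*(ii) If $mq_m>Q_m$, there is an instance in which every admissible mechanism that is efficient at size $m$ has $\mathrm{DEF}>0$.*

Both proofs are in Appendix F. Unlike ROSE, this mechanism may retain a surplus.

**Example 2 (Truncated Zipf Law).** Let $\kappa=1$ and $\pi_n\propto n^{-2}$ on $\{1,\dots,\bar N\}$, with $\bar N\ge15$. Then $q_n=1/(nS)$, where $S=\sum_{n\le\bar N}1/n$. For $M=\lfloor\bar N/15\rfloor$,
$$H_m\ge\frac{\ln(\bar N/(2M))}{2S}\ge\frac{\ln7.5}{2S}>\frac1S=mq_m .$$
Exact efficiency is thus attainable at all sizes up to $\bar N/15$. A client belongs to a larger population with probability at most $\ln30/\ln\bar N$.

Conversely, $Q_m\le\ln(\bar N/(m-1))/S$. By part (ii), efficiency cannot be guaranteed at any size $m$ with $1+\bar N/e<m\le\bar N$. The cutoff is therefore optimal up to a constant factor.

## VI. Conclusion

For i.i.d. private types, bounded model utility and valuations bounded away from zero, we have determined exactly which size laws let model sales finance efficient FL under all network effects. One random-order mechanism works for all of these laws, and (7) gives the worst-case subsidy for the others.

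ROSE relies on a common belief about the population size and on verifiable contributions. We do not claim that its truthful equilibrium is unique. Two questions remain open: the exact condition for general valuation functions under arbitrary size laws, and the effect of private signals about the size.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** The plan $x=0$ gives $\phi\ge0$, and $U\le1$ gives $\phi\le1$. Extend an optimal plan for a nonempty $T$ by assigning $0$ to the newcomer. Its utility and cost are unchanged, while the denominator in (3) grows. Hence $\phi(T+\theta)\ge\phi(T)$. Substituting $W(T+\theta)=(V(T)+v)\phi(T+\theta)$ gives (4). ∎

**Lemma 2.** Let client $i$ have type $\theta$ and report $\hat\theta$. We may assume that it almost surely receives a possible assignment. Its payoff is $s_i+\Delta$, where
$$\Delta=(v_i-\hat v_i)U(x)+\hat c_i(x_i)-c_i(x_i).$$
For fixed $\theta$ and $\hat\theta$, the variable $\Delta$ is bounded because $\mathcal X$ is finite.

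Let $T$ denote the other reports. Then $W(T+\hat\theta)+\Delta$ is the welfare of the chosen plan evaluated at $T+\theta$. Therefore
$$W(T+\hat\theta)+\Delta\le W(T+\theta),\tag{8}$$
with equality if $\hat\theta=\theta$. Add $\mathbb E[\Delta]$ to (5) and apply (8) to each term. The interim payoff is at most
$$A+\sum_mq_m\mathbb E\big[W(T_{m-1}+\theta)-Z(T_{m-1})\big],$$
which is the truthful payoff. The brackets are uniformly bounded below, so the series are well defined and the comparison remains valid if they equal $+\infty$.

The same proof applies to general valuations, with $v_i(x)-\hat v_i(x)$ in place of $(v_i-\hat v_i)U(x)$. ∎

## Appendix B: Proof of Theorem 1

**(a) implies (b).** At a size $n$ of positive probability, $Q_{m+1}>0$ for all $m<n$. Since $V(P_{m-1})\le m-1$, condition (6) gives $\alpha_m\in[0,1]$. By Lemma 1, all bonuses are nonnegative.

Property (E) holds by Step 1. The bonuses sum to $\kappa n\sum_m\delta_m=\kappa n\phi(\mathcal N)$. Hence
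$$\sum_ir_i=c(x)+\kappa n\phi(\mathcal N)=\sum_ip_i,$$
which is (B). Since $\phi(\mathcal N)=U(x)-c(x)/V(\mathcal N)$ at the reported types,
$$s_i=(\hat v_i-\kappa)\phi(\mathcal N)+b_i\ge0,$$
which gives (P).

For (T), fix $F$ and a report $\hat\theta$, and write $\hat\delta_m=\delta(\hat\theta,T_{m-1})$. The client is in position $m$ of a population of size $n\ge m$ with probability $q_n/n$. In that event its predecessors are distributed as $T_{m-1}$, whatever $n$ is. Its expected share has four nonnegative parts, so their sums may be rearranged.

1. The term $(\hat v-\kappa)\phi(\mathcal N)$ contributes
$$\sum_mq_m\mathbb E\big[(\hat v-\kappa)\phi(T_{m-1}+\hat\theta)\big].$$

2. The bonus in positions other than the last contributes
$$\sum_m\sum_{n>m}\frac{q_n}n\,\kappa n\,\mathbb E[\alpha_m\hat\delta_m]=\sum_mq_m\mathbb E\big[V(T_{m-1})\hat\delta_m\big].$$
If $Q_{m+1}=0$, then (6) forces $m=1$ or $q_m=0$, and the $m$th term vanishes on both sides.

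3. Its own network effect in the last position contributes $\sum_mq_m\,\kappa\,\mathbb E[\hat\delta_m]$.

4. The rest of the last position's bonus contributes
$$A=\kappa\sum_nq_n\,\mathbb E\sum_{m<n}(1-\alpha_m)\delta_m\in[0,\kappa].$$
Here every $P_m$ with $m<n$ consists of other clients, so $A$ does not depend on $\hat\theta$.

By (4), the total is $A+\sum_mq_m\mathbb E[R(\hat\theta,T_{m-1})]$. Lemma 2 with $Z(T)=(V(T)+\kappa)\phi(T)$ gives (T).

**(b) implies (c).** By (P) and (B), the truthful payoffs are nonnegative and sum to at most $N$. By (E), the total cost is also at most $N$. Net transfers are therefore integrable, and the mechanism is admissible with $\mathrm{DEF}=0$.

**(c) implies (a).** If (6) fails, then $\Lambda>0$. Apply Theorem 2(ii) with $\Lambda'=0$. The instance constructed in Appendix C uses formula (1) and two types. ∎

## Appendix C: Proof of Theorem 2

**(i)** Truthfulness in dominant strategies follows from (8), and (P) follows from (4).

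For an i.i.d. sequence of types, put $\delta_m=\phi(T_m)-\phi(T_{m-1})$ and $e_m=\mathbb E[v_1\delta_m]\ge0$. By symmetry,
$$\frac{\mathbb E[W(T_n)]}n=\mathbb E[v_1\phi(T_n)]=\mathbb E[v_n\phi(T_n)].$$
The first equality gives $\mathrm{OPT}=\sum_mQ_me_m$. By (4),
$$R(\theta_n,T_{n-1})-v_n\phi(T_n)=V(T_{n-1})\delta_n-\kappa\phi(T_{n-1}).$$
Equality in (2) and the identity $\phi(T_{n-1})=\sum_{m<n}\delta_m$ now give
$$\mathrm{DEF}=\sum_m\Big(q_m\mathbb E[V(T_{m-1})\delta_m]-\kappa Q_{m+1}\mathbb E[\delta_m]\Big).$$
The subtracted terms sum to at most $\kappa$, which justifies the rearrangement.

Since $\delta_m$ is symmetric in the first $m-1$ types, $\mathbb E[V(T_{m-1})\delta_m]=(m-1)e_m$. Since $v_1\le1$, we also have $\mathbb E[\delta_m]\ge e_m$. Hence
$$\mathrm{DEF}\le\sum_m\big((m-1)q_m-\kappa Q_{m+1}\big)e_m\le\Lambda\cdot\mathrm{OPT}.$$

**(ii)** Fix $m$ with $Q_m>0$. In (1), take $\mathcal X=\{0,D\}$, $\sigma^2=0$ and $\varepsilon_{\rm req}=d\gamma^2/(mD)$. Give utility $1$ to every compliant model, so that $U=\mathbf 1\{K\ge m\}$.

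Let $0<\eta<\kappa$ and $C=m-1+\kappa-\eta$. With probability $1-\eta$, a client has type $\theta^+$, with valuation $1$ and training cost $0$. Otherwise it has type $\theta^-$, with valuation $\kappa$ and training cost $C$.

Consider an efficient admissible mechanism. For a client reporting $\theta^-$, let $y$ be the interim probability of receiving a compliant model, and let $z$ be the interim probability of training. Suppose that all other clients have type $\theta^+$.

- If $N>m$, the others can train for free, and efficiency gives this client a compliant model.
- If $N=m$, full participation has welfare $\eta>0$, and every other plan has welfare at most $0$. The client therefore trains and receives a compliant model.

Thus
$$y\ge\sum_{n\ge m}q_n(1-\eta)^{n-1},\qquad z\ge q_m(1-\eta)^{m-1}.$$
Type $\theta^+$ can report $\theta^-$, so
$$u(\theta^+)\ge u(\theta^-)+(1-\kappa)y+Cz\ge(1-\kappa)y+Cz.$$
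As $\eta\to0$, dominated convergence gives $\mathrm{OPT}\to Q_m$. By (2), uniformly over the mechanisms,
$$\begin{aligned}\mathrm{DEF}&\ge(1-\kappa)Q_m+(m-1+\kappa)q_m-Q_m-o(1)\\&=(m-1)q_m-\kappa Q_{m+1}-o(1).\end{aligned}\tag{9}$$
Choose $m$ whose ratio in (7) exceeds $\Lambda'$, and then choose $\eta$ small. ∎

## Appendix D: Proof of Proposition 1

Choose $m\ge2$ with $q_m>0$, and take $U=\mathbf 1\{K\ge m\}$ as above. All valuations equal $1$. The training cost is $0$ with probability $1-\eta$. It is $C_1=1-\eta$ or $C_2=m-\eta$ with probability $\eta/2$ each. Let $z(C)$ be the interim probability of training after reporting cost $C$.

Suppose that all other costs are zero. If $N\ge m$, a client reporting $C_1$ must train, because full participation yields $N-C_1$ and any plan without this client yields at most $N-1$. If $N=m$, a client reporting $C_2$ must also train. Hence, as $\eta\to0$,
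$$z(C_1)\ge Q_m-o(1),\qquad z(C_2)\ge q_m-o(1).$$
Truthfulness and $u(C_2)\ge0$ give
$$u(0)\ge u(C_1)+C_1z(C_1)\ge(m-1)z(C_2)+C_1z(C_1).$$
Expected welfare per client is at most $Q_m$. Therefore
$$\mathrm{DEF}\ge(1-\eta)u(0)-Q_m\ge(m-1)q_m-o(1),$$
which is positive for small $\eta$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**An Identity.** For $\lambda\in(0,1]$, put $a_m=\prod_{j=1}^{m-1}(1+\lambda/j)$ and $t_m=\pi_ma_m$. The Yule–Simon law satisfies $\pi_{m+1}/\pi_m=m/(m+1+\zeta)$. It follows that
$$(n+\lambda)t_n-(n+1+\lambda)t_{n+1}=(\zeta-\lambda)t_{n+1}.$$
Also $nt_n=O(n^{\lambda-\zeta})\to0$. Summing over $n\ge m$ gives
$$\sum_{n>m}\pi_na_n=\frac{m+\lambda}{\zeta-\lambda}\,\pi_ma_m.\tag{10}$$

**The Value of $\Lambda$.** For $\lambda=1$ we have $a_m=m$, so (10) reads $Q_{m+1}=(m+1)q_m/(\zeta-1)$. The $m$th ratio in (7) is then
$$\frac{(m-1)(\zeta-1)-\kappa(m+1)}{m+\zeta}=\zeta-1-\kappa-\frac{(\zeta-1)(\zeta+1-\kappa)}{m+\zeta}.$$
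Its supremum is $\zeta-1-\kappa$. Theorem 1 now settles the model of Section III. It also gives necessity in the general-valuation model, which contains that model.

**Sufficiency for General Valuations.** Let $\zeta\le1+\kappa$, and define $a_m$ with $\lambda=\kappa$. If $x$ is optimal for a nonempty set $T$, then $W(T)\le|T|\,U(x)$. Adding a buyer therefore gives
$$W(T+\theta)\ge W(T)+\kappa U(x)\ge(1+\kappa/|T|)\,W(T).$$
Hence $\psi(T)=W(T)/a_{|T|}$, with $\psi(\emptyset)=0$, is nondecreasing.

Choose an efficient plan, give everyone the model, and draw a uniform order. Put
$$\delta_m=\psi(P_m)-\psi(P_{m-1}),\qquad\alpha_m=\frac{(m-1)(\zeta-\kappa)}{m+\kappa}\in[0,1].$$
Give position $m<n$ the share $a_n\alpha_m\delta_m$. Give the last position the share $a_n[\delta_n+\sum_{m<n}(1-\alpha_m)\delta_m]$. These shares are nonnegative and sum to $W(\mathcal N)$, so (E), (P) and (B) hold.

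Write $\hat\delta_m=\psi(T_{m-1}+\hat\theta)-\psi(T_{m-1})$. Since $q_n/n=\pi_n/\mathbb E[N]$, identity (10) shows that the coefficient of $\mathbb E[\hat\delta_m]$ in the interim share is
$$\frac{q_m}ma_m+\alpha_m\sum_{n>m}\frac{q_n}na_n=\frac{q_ma_m}m\big(1+(m-1)\big)=q_ma_m.$$
Moreover, $a_m\hat\delta_m=W(T_{m-1}+\hat\theta)-a_m\psi(T_{m-1})\ge0$.

The remaining part of the last position's share depends only on the other reports. It is at most $n$, so its interim expectation is at most $1$. Lemma 2 gives (T). ∎

**Corollary 1.** Efficiency, individual rationality and truthfulness hold at each instant by Theorem 2(i), and reports do not affect arrivals. The population is a Yule process, so
$$\Pr(N_t=m)=e^{-gt}(1-e^{-gt})^{m-1}.$$
The substitution $z=e^{-gt}$ shows that $\rho\int_0^\infty e^{-\rho t}\Pr(N_t=m)\,dt$ is the Yule–Simon probability $\pi_m$ with $\zeta=\rho/g$. The expected discounted deficit and welfare are thus $\mathrm{DEF}$ and $\mathrm{OPT}$ for this law, each multiplied by $\mathbb E_\pi[N]/\rho$. Apply Theorem 2(i) with $\Lambda=\rho/g-1-\kappa$. ∎

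## Appendix F: Proofs of Lemma 3 and Theorem 4

**Lemma 3.** Fix the order. Client $i$'s payoff is the objective of the selected pair, evaluated with its true cost, minus $G_i$. Neither $G_i$ nor the set of available pairs depends on its report. Truthful reporting is therefore dominant. Clearly $G\ge G_i\ge0$.

Since $\omega_\ell=n-\ell\ge\ell$,
$$G\ge(n-\ell)\max_{x\in\mathcal X^{P_\ell}}\Big[U(x)-\frac{c(x)}{n-\ell}\Big]\ge(n-\ell)\phi(P_\ell).\tag{11}$$
Since $\omega_{k^*}\le n-\ell$, it follows that
$$\frac wn\ge U(x^*)-\frac{c(x^*)}{n-\ell}\ge\frac G{n-\ell}\ge\phi(P_\ell).$$

To bound the shares, fix $i$ and an order of the other clients. Let $(k,x)$ be the pair selected when $i$ is placed last, and let $G^\circ$ be its value. Then $x_i=0$, because $k\le n-1$. Now insert $i$ in position $j$ instead, and consider $G_i$ for the new order.

- If $j>k$, the pair $(k,x)$ is still available, so $G_i\ge G^\circ$.
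- If $j\le k\le n-2$, the pair $(k+1,x)$ is available. Since $\omega_{k+1}\ge\omega_k-1$, we get $G_i\ge G^\circ-U(x)$.
- If $j\le k=n-1$, then $\omega_k=1$, so $G^\circ-U(x)=-c(x)\le0\le G_i$.

The average of $G_i$ over $j\in\{1,\dots,n\}$ is thus at least $G^\circ-(k/n)U(x)$. If $i$ and the order of the others are uniform, the order with $i$ last is also uniform. Averaging gives
$$\frac1n\sum_i\mathbb E[G_i]\ge\mathbb E[G]-\frac1n\mathbb E[k^*U(x^*)].$$
Equivalently, $\mathbb E\sum_is_i\le\mathbb E[k^*U(x^*)]$. By (11),
$$\mathbb E\Big[w-\sum_is_i\Big]\ge\mathbb E\big[(n-k^*)U(x^*)-c(x^*)\big]\ge\mathbb E[G]\ge\frac n2\mathbb E[\phi(P_\ell)].\qquad∎$$

**Theorem 4(i).** Draw a uniform order. For $n\le M$, choose an efficient plan, give everyone the model, and start from zero shares. For $n>M$, use the prefix rule and its shares.

Let $\tau_n=1$ for $n\le M$, $\tau_n=0$ for $M<n<2M$, and $\tau_n=\frac12$ for $n\ge2M$. Let $\beta_m=mq_m/H_m\in[0,1]$, with $\beta_m=0$ if $H_m=0$. To the share of each position $m\le\min\{n,M\}$, add the bonus
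$$\tau_n\,n\,\beta_m\big(\phi(P_m)-\phi(P_{m-1})\big).$$

Since $\sum_{n\ge m}q_n\tau_n=H_m$, the interim expected bonus from reporting $\hat\theta$ is
$$\sum_{m\le M}mq_m\mathbb E[\delta(\hat\theta,T_{m-1})]=\sum_{m\le M}q_m\mathbb E\big[W(T_{m-1}+\hat\theta)-m\phi(T_{m-1})\big].$$
Combine its $m$th term with the expected value of $\Delta$ at size $m$. By (8), a truthful report maximizes each resulting term. The rest of the interim payoff comes from the prefix rule at sizes above $M$, and Lemma 3 shows that a truthful report maximizes it too. This proves (T).

Now fix a report profile. If $n\le M$, the bonuses total at most $n\phi(\mathcal N)$, which is the reported welfare. If $n\ge2M$, then $\ell\ge M$, and they total at most $\frac n2\phi(P_\ell)$. At the remaining sizes they vanish. Let $\bar s_i$ and $\bar w$ be the total share of client $i$ and the reported welfare, averaged over the order. By Lemma 3, $\sum_i\bar s_i\le\bar w$ at every size.

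Finally, replace each realized share by $\bar s_i\,w/\bar w$, or by $0$ if $\bar w=0$. Here $w\ge0$ is the realized reported welfare. The new shares are nonnegative and sum to at most $w$ in every realization. Their expectations are unchanged at every report profile, so (T) is preserved. The welfare bound at sizes $n>M$ follows from $w/n\ge\phi(P_\ell)=W(P_\ell)/\ell$.

**Theorem 4(ii).** Use the instance of Appendix C. When $\kappa=1$, the term $(1-\kappa)y$ vanishes, and the bound on $z$ uses efficiency only at size $m$. Inequality (2) does not require efficiency. Hence (9) still holds and gives $\mathrm{DEF}\ge mq_m-Q_m-o(1)$, which is positive for small $\eta$. ∎
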